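# The worst-case length of entropy-like proximal sequences for homogeneous polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Pan proved that the entropy-like proximal algorithm for minimizing $f(x)$ subject to $x\ge0$ generates a bounded sequence when $f$ is differentiable and homogeneous with respect to a solution. We determine how far this sequence can travel when $f$ is a polynomial of degree $\kappa$ in $n\ge3$ variables and that solution is positive. For arbitrary proximal parameters, its length is at most $C(12\kappa)^{n-2}$ times the initial distance, where $C$ depends only on bounds for the entries of the solution and for the initial divergence. For every even $\kappa\ge6$, we construct positive definite forms for which this ratio is at least $c(\kappa/4)^{n-2}$. For quartic forms we obtain $c\,2^{n/2}$. The lower bounds hold for any prescribed parameters satisfying a slow-variation condition, which includes constant and polynomially vanishing parameters.

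**Key words.** Proximal algorithm, entropy-like distance, homogeneous polynomial, path length, lower bound.

## 1 Introduction

Entropy-like proximal algorithms [9, 14] treat the problem

$$\min f(x)\quad\text{s.t.}\quad x\ge0 \tag{1}$$

by means of a regularization that keeps the iterates positive. With the kernel $\varphi(t)=t-1-\ln t$, the iteration reads

$$x^0>0,\qquad x^k\in\operatorname*{argmin}_{x>0}\big\{f(x)+\mu_kd(x,x^{k-1})\big\},\qquad d(x,y)=\sum_{i=1}^ny_i\varphi(x_i/y_i), \tag{2}$$

where $\mu_k>0$. Chen and Pan [7] studied (2) for two classes of differentiable nonconvex functions with nonempty bounded solution sets. For quasi-convex functions they proved convergence. Their second class consists of functions that are homogeneous with respect to a solution $x^*$, that is,

$$f(x^*+tu)-f(x^*)=t^\kappa\big(f(x^*+u)-f(x^*)\big),\qquad t\ge0. \tag{3}$$

For these they proved that $d(x^k,x^*)$ is nonincreasing, so that the sequence is bounded, and that its accumulation points solve (1) if $\mu_k\to0$ [7, Proposition 3.4]. We ask how much control this structure gives over the length

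$$\mathcal L:=\sum_{k\ge1}\|x^k-x^{k-1}\|.$$

Radial conditions weaker than (3) have recently been used to analyze proximal methods [1, 5]. For operators, such a condition at a single zero does not ensure convergence [5, Example 4.16]. Convergence and finite length are usually derived from Łojasiewicz-type inequalities [3, 4, 6], whose constants depend on the objective.

The closest bound that is independent of the coefficients is due to D'Acunto and Kurdyka [8]. For fixed $n$, Euclidean gradient trajectories of a polynomial of degree $\kappa$ have length $O(\kappa^{n-1})$ in the unit ball, and examples built from Chebyshev polynomials attain this order. For nonnegative quadratic forms, Gupta, Balakrishnan and Ramdas [10] showed that the worst ratio of Euclidean trajectory length to initial distance has order $\sqrt n$. We know of no corresponding sharp result for nonnegative forms of higher degree, even for the Euclidean gradient flow.

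In this paper we obtain such a result for (2); see Propositions 3.2 and 3.5. To summarize it, take constant parameters, or $\mu_k=k^{-a}$ with $a>0$. Let $\Lambda(n,\kappa)$ be the supremum of $\mathcal L/\|x^0-x^*\|$ over all polynomials that satisfy (3) at the solution $x^*=(1,\dots,1)$ and all sequences (2) with $0<\|x^0-x^*\|\le1/2$. For $n\ge3$ and even $\kappa\ge4$, we prove

$$c\,(\kappa/4)^{n-2}\le\Lambda(n,\kappa)\le C\,(12\kappa)^{n-2},\qquad \Lambda(n,4)\ge c\,2^{n/2}, \tag{4}$$

with absolute constants $c,C>0$. In fixed dimension the exact order is therefore $\kappa^{n-2}$. Although $d(x^k,x^*)$ never increases, homogeneity saves only one power of the degree.

Each bound meets an obstacle that is absent in [8]. For the upper bound one would like to project the iterates onto a sphere about $x^*$. However, the projected objective values need not decrease, and a proximal step can jump between local minima on the sphere. For the lower bound, a long valley is not enough, because homogeneity pulls the iterates radially toward $x^*$ before they can traverse it. We construct an algebraic valley along which the objective decays fast enough to overcome this pull.

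We write $\|\cdot\|$ for the Euclidean norm, $S^m$ for the unit sphere in $\mathbb R^{m+1}$, $\mathbf 1$ for the vector of ones, and $X$ for $\operatorname{diag}(x)$. A *form* is a homogeneous polynomial. We put $\lambda_k=1/\mu_k$ and $\sigma_k=\lambda_1+\dots+\lambda_k$.

## 2 Preliminaries

This section collects the tools for the upper bound. Since $d$ is the Bregman distance of $\sum_i x_i\ln x_i$ with its arguments reversed, Taylor's formula gives

$$\frac{\|x-y\|^2}{2\beta}\le d(x,y)\le\frac{\|x-y\|^2}{2\alpha}\qquad\text{for }x,y\in[\alpha,\beta]^n,\ \alpha>0. \tag{5}$$

We also need two classical results.

**Lemma 2.1**

**(a)** [12] *A subset of $\mathbb R^m$, $m\ge1$, defined by polynomial equations of degree at most $D$ has at most $D(2D-1)^{m-1}$ connected components.*

**(b)** [13] *The length of a rectifiable curve in a unit sphere equals $\pi$ times the mean number of its intersections with a uniformly random hyperplane through the origin.*

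Stereographic projection at most doubles degrees and omits one point. Hence (a) shows that a subset of $S^m$ defined by equations of degree at most $D$ has at most $(4D)^m$ components.

The next lemma adapts to the sphere the method of [8], which compares trajectories with a curve of small gradients. We add atoms at the critical values to account for jumps.

**Lemma 2.2** *Let $p$ be a form of degree $\kappa\ge2$ in $n\ge3$ variables. There is a Borel measure $\nu$ on $\mathbb R$, of mass at most $12(12\kappa)^{n-2}$, with the following property. If $\theta\in S^{n-1}$, $0<\ell\le1/\kappa$ and $B=\{\theta'\in S^{n-1}:\|\theta'-\theta\|\le\ell\}$, then*

$$\nu\big([\min\nolimits_Bp,\ p(\theta)]\big)\ge\ell.$$

**Proof.** Let $g$ be the restriction of $p$ to $S^{n-1}$. Its spherical gradient is $G(\theta)=\nabla p(\theta)-\kappa p(\theta)\theta$. On the sphere, $\|G\|^2$ agrees with the polynomial $Q=\|\nabla p\|^2-\kappa^2p^2$. By Sard's theorem, $g$ is constant on each component of $\{G=0\}$. It therefore has at most $(4\kappa+4)^{n-1}\le(6\kappa)^{n-1}$ critical values.

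For a regular value $v$ in the range of $g$, set

$$\omega(v)=\min\{\|G(\theta)\|:g(\theta)=v\}>0.$$

Let $\nu$ have density $1/\omega$ on these values and an atom of mass $1/\kappa$ at each critical value.

If $I=[\min_Bp,p(\theta)]$ contains a critical value, then $\nu(I)\ge1/\kappa\ge\ell$. Otherwise, the unit-speed steepest descent curve of $g$ from $\theta$ exists for time $\ell$ and stays in $B$. Parametrizing it by the value of $g$ gives $\ell\le\int_I\mathrm dv/\omega(v)$.

It remains to bound the mass. Let $U=\{\theta\in S^{n-1}:Q(\theta)>0\}$. By Sard's theorem, the map

$$U\times\mathbb R^2\to\mathbb R^n,\qquad(\theta,s,t)\mapsto s\theta+t\nabla p(\theta)-\nabla Q(\theta)/Q(\theta)$$

has a regular value $b$ with $\|b\|\le1$. The projection $\Gamma$ of its fiber to $U$ is semialgebraic of dimension at most one, so it has finite length. Since $\theta$ and $\nabla p(\theta)$ are independent on $U$,

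$$\Gamma=\big\{\theta\in U:\operatorname{rank}[\,\theta,\ \nabla p,\ Qb+\nabla Q\,]\le2\big\}.$$

The rank condition consists of equations of degree at most $3\kappa$. Almost every great $(n-2)$-sphere meets $\Gamma$ in finitely many points. As $U$ is open, these points are isolated solutions of the rank equations on that sphere, so there are at most $(12\kappa)^{n-2}$ of them. By Lemma 2.1 (b), $\Gamma$ has length at most $\pi(12\kappa)^{n-2}$.

For a regular value $v$, let $\theta_v$ minimize $\ln Q(\theta)+b^T\theta$ on $\{g=v\}$. The Lagrange conditions give $\theta_v\in\Gamma$, and $\|b\|\le1$ gives $\|G(\theta_v)\|\le e\,\omega(v)$. The change of variables formula on $\Gamma$ now yields

$$\int\frac{\mathrm dv}{\omega(v)}\le e\int_\Gamma\frac{|\mathrm dg|}{\|G\|}\le e\pi(12\kappa)^{n-2}.$$

The atoms contribute at most $6(6\kappa)^{n-2}\le3(12\kappa)^{n-2}$, and $e\pi+3<12$. □

To tolerate increases of the projected objective, we replace the distribution function of a measure by a Lipschitz function.

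**Lemma 2.3** *Let $\nu$ be a finite Borel measure on $\mathbb R$ and let $\varepsilon>0$. There is a nondecreasing $2\varepsilon$-Lipschitz function $\Phi:\mathbb R\to[0,2\nu(\mathbb R)]$ such that*

$$\Phi(t)-\Phi(s)\ge\min\{\nu((s,t]),\ \varepsilon(t-s)/2\}\qquad\text{for }s\le t.$$

**Proof.** Put $H(v)=\nu((-\infty,v])$ and

$$\Phi_-(t)=\inf_v\{H(v)+\varepsilon|t-v|\},\qquad\Phi_+(t)=\sup_v\{H(v)-\varepsilon|t-v|\}.$$

Both functions are nondecreasing and $\varepsilon$-Lipschitz, and $0\le\Phi_-\le H\le\Phi_+\le\nu(\mathbb R)$.

Let $m=(s+t)/2$. If $v\ge m$, then $H(v)\ge\Phi_-(s)+\nu((s,m])$. If $v<m$, then $H(v)+\varepsilon(t-v)\ge\Phi_-(m)+\varepsilon(t-m)$. Hence

$$\Phi_-(t)-\Phi_-(s)\ge\min\{\nu((s,m]),\ \varepsilon(t-s)/2\}.$$

Splitting the supremum that defines $\Phi_+(s)$ at $m$ gives the same inequality for $\Phi_+$, with $\nu((m,t])$ in place of $\nu((s,m])$. Take $\Phi=\Phi_-+\Phi_+$. □

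## 3 Main results

We first prove the upper bound, under the following assumption.

**(H1)** $f(x)=p(x-x^*)$, where $x^*>0$ and $p$ is a nonnegative form of even degree $\kappa\ge2$.

Up to an additive constant, (H1) covers every nonconstant polynomial that satisfies (3) at a positive solution. We do not need the solution set to be bounded.

Put $V(x)=d(x,x^*)$, and fix $K\ge1$ such that

$$1/K\le x_i^*\le K\quad(i=1,\dots,n),\qquad V(x^0)\le K. \tag{6}$$

The compact convex set $\Omega=\{x>0:V(x)\le V(x^0)\}$ lies in a box $[\alpha,\beta]^n$, where $\alpha>0$ and $\beta$ depend only on $K$. Indeed, $\varphi(x_i/x_i^*)\le K^2$ on $\Omega$. By (5), the diameter of $\Omega$ is also bounded in terms of $K$. In Lemma 3.1 and Proposition 3.2, all constants are positive and depend only on $K$.

**Lemma 3.1** *Under (H1) and (6), the iteration (2) is well-defined. Every sequence that it generates stays in $\Omega$ and satisfies*

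**(a)** $x^k-x^{k-1}=-\lambda_kX^k\nabla f(x^k)$;

**(b)** $V(x^{k-1})-V(x^k)\ge\kappa\lambda_kf(x^k)+c\|x^k-x^{k-1}\|^2$;

**(c)** $\lambda_k\big(f(x^{k-1})-f(x^k)\big)\ge c\|x^k-x^{k-1}\|^2$;

**(d)** *if $x^k\ne x^{k-1}$ and $\|z-x^{k-1}\|\le c\|x^k-x^{k-1}\|$, then $f(z)>f(x^k)$.*

**Proof.** A minimizer exists because $f\ge0$ and $d(\cdot,x^{k-1})$ has compact level sets in the open orthant. Its first-order condition is (a). Combining (a) with Euler's identity $\nabla f(x)^T(x-x^*)=\kappa f(x)$ gives

$$V(x^{k-1})-V(x^k)=\kappa\lambda_kf(x^k)+\sum_ix_i^*\,\varphi(x_i^{k-1}/x_i^k).$$

This is the monotonicity of [7] with its remainder retained, and it shows that $x^k\in\Omega$. Since $\varphi(s/t)\ge(s-t)^2/(2\beta^2)$ for $s,t\in[\alpha,\beta]$, part (b) follows.

Part (c) follows from (5) on comparing $x^k$ with $x^{k-1}$ in (2).

For small $c$, the point $z$ in (d) belongs to $[\alpha/2,2\beta]^n$, and (5) gives $d(z,x^{k-1})<d(x^k,x^{k-1})$. The global minimality of $x^k$ then forces $f(z)>f(x^k)$. □

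**Proposition 3.2** *Let $n\ge3$, suppose that (H1) and (6) hold, and let $\{\mu_k\}$ be any positive sequence. Every sequence generated by (2) satisfies*

$$\mathcal L\le C\,(12\kappa)^{n-2}\,\|x^0-x^*\|,$$

*where $C$ depends only on $K$. In particular, the sequence converges. If $\sigma_k\to\infty$, its limit solves (1).*

**Proof.** Write $f_k=f(x^k)$, $V_k=V(x^k)$ and $r_k=\|x^k-x^*\|$. By (5), $r_k$ is comparable to $\sqrt{V_k}$. Once $f_k=0$, the sequence is constant.

Fix $R=2^{-j}\sqrt{V_0}$ with $j\ge0$, and consider the block of consecutive indices $k$ for which

$$f_{k-1}>0,\qquad R^2/4<V_{k-1}\le R^2.$$

It suffices to bound the length of this block by $C(12\kappa)^{n-2}R$ and then sum over $j$. Each step in the block has length at most $CR$, so we may discard the last index, if there is one. For the remaining indices, $f_k>0$ and both $r_{k-1}$ and $r_k$ are comparable to $R$. Define

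$$\ell_k=\frac{\|x^k-x^{k-1}\|}{R},\qquad\delta_k=\frac{V_{k-1}-V_k}{R^2},\qquad\Delta_k=\frac1\kappa\ln\frac{f_{k-1}}{f_k}\ge0.$$

Then $\sum_k\delta_k\le1$. Lemma 3.1 (b) and (c) give

$$\ell_k^2\le C\delta_k,\qquad\ell_k^2\le C\delta_k(e^{\kappa\Delta_k}-1)/\kappa.$$

Using the first inequality when $\kappa\Delta_k>1$ and the second otherwise, we obtain

$$\ell_k^2\le C\delta_k\min\{1,\kappa\Delta_k\}. \tag{7}$$

Next put $\theta_k=(x^k-x^*)/r_k$ and $w_k=\kappa^{-1}\ln p(\theta_k)$. By homogeneity,

$$|w_k-(w_{k-1}-\Delta_k)|=|\ln(r_{k-1}/r_k)|\le C_0\ell_k. \tag{8}$$

Apply Lemma 3.1 (d) to $z=x^*+r_{k-1}\theta$. There is $c_0\in(0,1]$ such that, when $\ell_k>0$,

$$\kappa^{-1}\ln p(\theta)>w_{k-1}-\Delta_k\qquad\text{for }\theta\in S^{n-1},\ \|\theta-\theta_{k-1}\|\le c_0\ell_k.$$

Restrict the measure of Lemma 2.2 to $(0,\infty)$, and let $\tilde\nu$ be its image under $v\mapsto\kappa^{-1}\ln v$. It follows that

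$$\tilde\nu\big((w_{k-1}-\Delta_k,\ w_{k-1}]\big)\ge c_0\ell_k\qquad\text{if }\ell_k\le1/\kappa. \tag{9}$$

Call $k$ *regular* if $\ell_k\le1/\kappa$ and $\Delta_k\ge8C_0\ell_k$. By (7), every other index satisfies $\ell_k\le C\kappa\delta_k$. The irregular indices therefore contribute at most $C\kappa$ to $\sum_k\ell_k$.

Let $\Phi$ be given by Lemma 2.3 for $\tilde\nu$ and $\varepsilon=c_0/(4C_0)$. By (8),

$$\Phi(w_{k-1})-\Phi(w_k)\ge\Phi(w_{k-1})-\Phi(w_{k-1}-\Delta_k)-c_0\ell_k/2.$$

The right side is always at least $-c_0\ell_k/2$. For regular $k$ it is at least $c_0\ell_k/2$, by (9) and Lemma 2.3. Summing over the block, we find

$$\sum_{k\text{ regular}}\ell_k\le\sum_{k\text{ irregular}}\ell_k+\frac{4\tilde\nu(\mathbb R)}{c_0}\le C\kappa+C(12\kappa)^{n-2}.$$

As $n\ge3$, this proves the length bound. Finally, Lemma 3.1 (b) and (c) give $\kappa\sigma_kf_k\le V_0$, which proves the last assertion. □

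We turn to the lower bound. From now on $x^*=\mathbf 1$, and the parameters satisfy

**(H2)** $\displaystyle\inf_{k\ge1}\ \frac{\max_{j\le k}\lambda_j}{\sigma_k}=0$.

This holds whenever $\mu_k$ stays between two positive constants, as in [7, Proposition 3.4 (a)]. It also holds for vanishing parameters such as $k^{-a}$ and $e^{-\sqrt k}$. It fails for geometrically decreasing parameters.

The next lemma makes the algorithm follow a given curve. Confining a trajectory to an algebraic curve by a sum of squares is a familiar device, used in [8] and in Nesterov's Chebyshev–Rosenbrock functions [11]. The additional ingredient here is the integral condition in (ii), which limits the radial motion.

**Lemma 3.3** *Let $n\ge3$, let $\kappa$ be even, and assume (H2). Let $J=[s_-,s_+]$ with $s_-<s_+$, and let $\gamma:\mathbb R\to\mathbb R^{n-1}$ be smooth, with $\gamma_1(s)=e^{-s}$. Suppose that*

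**(i)** *there are polynomials $P_1,\dots,P_{n-2}$ of degree at most $\kappa/2$ that vanish on $\gamma(\mathbb R)$ and have linearly independent gradients there;*

**(ii)** *each of $\max_J\|\gamma\|$, $\max_J\|\gamma'\|$ and $\int_J\|\gamma'\|^2\,\mathrm ds$ is at most $1/100$.*

*Then there are a positive definite form $p$ of degree $\kappa$ and a point $x^0$, with $0<\|x^0-\mathbf 1\|\le1/9$, such that every sequence generated by (2) for $f(x)=p(x-\mathbf 1)$ has*

$$\mathcal L\ge\tfrac1{30}\operatorname{length}(\gamma|_J).$$

**Proof.** Put $u=x-\mathbf 1$, $\hat\gamma=(\gamma,1)$ and $x^0=\mathbf 1+\hat\gamma(s_-)/10$. Then $1/10\le\|x^0-\mathbf 1\|\le1/9$, and (5) gives $V(x^0)<1/100$. Hence $\Omega\subset[1/2,2]^n$.

We use the metric $\langle v,w\rangle_x=v^TX^{-1}w$, with norm $|\cdot|_x$ and gradient $\operatorname{grad}F=X\nabla F$. Note that $\operatorname{grad}V=u$. On $\Omega$,

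$$\tfrac12\|w\|^2\le|w|_x^2\le2\|w\|^2,\qquad\tfrac14\|u\|^2\le V\le\|u\|^2. \tag{10}$$

*Step 1: a flow on a cone.* Let $\Sigma$ be the surface of positive points $\mathbf 1+z\hat\gamma(s)$ with $z>0$ and $s\in\mathbb R$. It has coordinates $z=u_n$ and $s=\ln(u_n/u_1)$. Let $\Pi$ be the orthogonal projection onto its tangent plane in the above metric. Put $F=u_1^\kappa$ and consider

$$\dot y=-\Pi\operatorname{grad}F(y),\qquad y(0)=x^0.$$

Write $z\hat\gamma'=bu+v$ with $\langle u,v\rangle_x=0$. Since $\hat\gamma$ and $\hat\gamma'$ are independent, $u$ and $v$ form an orthogonal basis of the tangent plane. The derivatives of $s$ along $u$ and $v$ are $0$ and $1$. Those of $\ln u_1=\ln z-s$ are $1$ and $-(1+b)$. Therefore

$$\dot y=-\kappa F\left(\frac u{|u|_y^2}-\frac{(1+b)v}{|v|_y^2}\right),\qquad\dot V=-\kappa F,\qquad\dot s=\frac{\kappa F(1+b)}{|v|_y^2}.$$

In particular, $y$ stays in $\Omega$. While $s\in J$, we have $z\le\|u\|\le1.01z$, so (10) gives

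$$|b|\le2\|\gamma'\|\le\tfrac12,\qquad|v|_y^2\le2z^2\|\gamma'\|^2\le8V\|\gamma'\|^2.$$

Thus $s$ increases, and

$$\frac{\mathrm d\ln V}{\mathrm ds}=-\frac{|v|_y^2}{(1+b)V}\ge-16\|\gamma'\|^2.$$

By (ii) and (10), $V\ge e^{-0.16}/400$, and hence $z\ge1/25$. So, while $s\in J$, the trajectory stays in a compact subset of $\Sigma$ on which $\dot s>0$. It reaches $s=s_+$ at a finite time $T$. The identity

$$z\dot s\,\gamma'=(\dot y_1,\dots,\dot y_{n-1})-\dot y_n\gamma$$

shows that the Euclidean length of $y|_{[0,T]}$ is at least $\operatorname{length}(\gamma|_J)/26$.

*Step 2: removing the constraint.* Let $P(u)$ be the vector of the forms

$$u_n^{\kappa/2}P_i(u_1/u_n,\dots,u_{n-1}/u_n),\qquad i=1,\dots,n-2,$$

and put $E=\|P\|^2$. Then $P$ vanishes on $\Sigma$. Its Jacobian $D$ has full row rank on a closed $\rho$-neighborhood $\mathcal N$ of $y([0,T])$ contained in the open orthant. On $\mathcal N$, put $A=XD^T(DXD^T)^{-1}$ and extend $\Pi$ by $\Pi=I-AD$. Then $\Pi\operatorname{grad}E=0$.

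For $M\ge1$, let $x_M$ solve $\dot x=-\operatorname{grad}(F+ME)$ with $x(0)=x^0$. As long as $x_M\in\mathcal N$,

$$\dot E\le C_1\sqrt E-c_1ME,$$

with $c_1,C_1>0$ independent of $M$. Since $E$ vanishes initially, $\|P\|=O(1/M)$ along $x_M$. Consequently $\dot x_M$ is bounded independently of $M$.

Now integrate the identity $\dot x_M=-\Pi\operatorname{grad}F+A\dot P$, treating the last term by parts. For $t\le T$ this gives

$$x_M(t)=x^0-\int_0^t(\Pi\operatorname{grad}F)(x_M)\,\mathrm d\tau+O(1/M).$$

By Gronwall's inequality, $\|x_M-y\|=O(1/M)$ as long as this distance is at most $\rho$. For large $M$, the estimate therefore holds on all of $[0,T]$.

Length is lower semicontinuous under uniform convergence. We may thus choose $M$ large, and then $\eta>0$ small, so that the positive definite form

$$p_0(u)=u_1^\kappa+M\|P(u)\|^2+\eta\|u\|^\kappa$$

has the following property. The solution $\xi$ of

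$$\dot x=-X\nabla p_0(x-\mathbf 1),\qquad x(0)=x^0, \tag{11}$$

has length greater than $\operatorname{length}(\gamma|_J)/30$ on $[0,T]$. This solution stays in $\Omega$, since $\dot V=-\kappa p_0\le0$.

*Step 3: passing to the algorithm.* For an integer $N$, take $p=(T/\sigma_N)p_0$. By Lemma 3.1, any sequence generated by (2) stays in $\Omega$. Its first $N$ steps are implicit Euler steps for (11), of sizes $T\lambda_k/\sigma_N$.

Let $h$ be the largest of these sizes. The vector field in (11) is bounded and Lipschitz on the convex set $\Omega$. Hence the piecewise linear interpolant of the iterates satisfies (11) up to an error $O(h)$, and it lies within $O(h)$ of $\xi$ on $[0,T]$. These estimates are uniform over the choices of minimizers in (2). By (H2), a suitable $N$ makes $h$ arbitrarily small. Lower semicontinuity of length completes the proof. □

It remains to find a long curve of low degree for which $\int_J\|\gamma'\|^2$ is small. We compose maps that fold an interval $q$ times while having slope at most $1/q$. In logarithmic coordinates, one algebraic equation of degree $2q-1$ does both. The passage from piecewise linear to algebraic objects follows the idea of Viro's dequantization [15], which was applied to central paths in [2].

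**Lemma 3.4** *Let $q\ge2$ and $m\ge0$ be integers. There are a compact interval $J$ and a smooth curve $\gamma=(t_1,\dots,t_{m+1})$ on $\mathbb R$, with positive components and $t_1(s)=e^{-s}$, such that*

**(a)** *$t_{i+1}^qD_i(t_i)=N_i(t_i)$ for $i=1,\dots,m$, where $N_i$ and $D_i$ are polynomials of degrees $q$ and $q-1$ that are positive on $(0,\infty)$;*

**(b)** *$|J|\le22q^{2m}$, and on $J$ we have $\|\gamma\|\le10^{-3}$ and $\|\gamma'\|\le10^{-3}q^{-m}$;*

**(c)** $\operatorname{length}(\gamma|_J)\ge(e^{-16}-e^{-32})\,q^m$.

**Proof.** Set $L_{m+1}=16$ and $L_i=q^2(L_{i+1}+4)$ for $i=m,\dots,1$. Then

$$16q^{2j}\le L_{m+1-j}\le22q^{2j},\qquad0\le j\le m.$$

Let $J_i=[L_i,2L_i]$ and $a_{ij}=L_i(1+j/q)$ for $0\le j\le q$. For $1\le i\le m$, define

$$Z_i(s)=L_{i+1}-2+\frac1q\Big[s-L_i+2\sum_{j=1}^{q-1}(-1)^j\ln\big(1+e^{s-a_{ij}}\big)\Big].$$

Put $s_1=s$, $s_{i+1}=Z_i(s_i)$, $t_i=e^{-s_i}$ and $J=J_1$.

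(a) Exponentiating $-qs_{i+1}=-qZ_i(s_i)$ gives, for some $K_i>0$,

$$t_{i+1}^q=K_i\,t_i\prod_{j=1}^{q-1}\left(\frac{t_i+e^{-a_{ij}}}{t_i}\right)^{2(-1)^{j+1}}.$$

The powers of $t_i$ combine to $t_i$ when $q$ is odd and to $1/t_i$ when $q$ is even. In both cases the numerator has degree $q$ and the denominator has degree $q-1$.

(b) The derivatives of $\ln(1+e^{s-a_{ij}})$ lie in $(0,1)$ and decrease with $j$. Their alternating sum thus lies in $[-1,0]$, so $|Z_i'|\le1/q$.

Replacing each $\ln(1+e^\tau)$ by $\max\{\tau,0\}$ changes $Z_i$ by less than $2$. The resulting function is linear between consecutive nodes $a_{i0},\dots,a_{iq}$. Its values at these nodes alternate between

$$L_{i+1}-2\qquad\text{and}\qquad L_{i+1}-2+L_i/q^2=2L_{i+1}+2. \tag{12}$$

Hence $Z_i$ maps $J_i$ to within distance $4$ of $J_{i+1}$. Since $|Z_i'|\le1/2$, it maps the $8$-neighborhood of $J_i$ into the $8$-neighborhood of $J_{i+1}$.

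For $s\in J$ and $i=m+1-j$, we conclude that

$$t_i\le e^{8-16q^{2j}},\qquad|t_i'|\le q^{-m}q^je^{8-16q^{2j}}.$$

Part (b) follows because $\sum_{r\ge1}re^{8-16r^2}<10^{-3}$.

(c) Let $T_i$ be the total variation of $\exp(-Z_m\circ\dots\circ Z_i)$ on $J_i$. For $i=m+1$ the composition is the identity, so $T_{m+1}=e^{-16}-e^{-32}$. By (12), $Z_i$ crosses the whole of $J_{i+1}$ on each of the $q$ intervals $[a_{i,j-1},a_{ij}]$. Therefore $T_i\ge qT_{i+1}$. The length of $\gamma|_J$ is at least $T_1$, the variation of its last component. □

We can now prove the lower bound.

**Proposition 3.5** *There is an absolute constant $c>0$ with the following property. Let $n\ge3$, let $\kappa\ge4$ be even, and let $\{\mu_k\}$ satisfy (H2). Then there are a positive definite form $p$ of degree $\kappa$ and a point $x^0$, with $0<\|x^0-\mathbf 1\|\le1/9$, such that every sequence generated by (2) for $f(x)=p(x-\mathbf 1)$ satisfies*

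**(a)** $\mathcal L\ge c\,\lceil\kappa/4\rceil^{\,n-2}$ *if $\kappa\ge6$;*

**(b)** $\mathcal L\ge c\,2^{n/2}$ *if $\kappa=4$.*

**Proof.** (a) Apply Lemma 3.4 with $q=\lceil\kappa/4\rceil$ and $m=n-2$. The polynomials

$$P_i=t_{i+1}^qD_i(t_i)-N_i(t_i)$$

have degree $2q-1\le\kappa/2$. Their Jacobian with respect to $t_2,\dots,t_{m+1}$ is triangular, with positive diagonal along $\gamma$. This verifies condition (i) of Lemma 3.3. Condition (ii) follows from Lemma 3.4 (b), which gives $\int_J\|\gamma'\|^2\le22\cdot10^{-6}$. Lemma 3.3 and Lemma 3.4 (c) now give the result.

(b) Take $q=2$ and $m=\lfloor(n-2)/2\rfloor$. Append to $\gamma$ the components $\tau_i=t_i^2$ for $2\le i\le m+1$, and also $\tau_1=t_1^2$ if $n$ is odd. The enlarged curve lies in $\mathbb R^{n-1}$ and satisfies the $n-2$ quadratic equations

$$\tau_i-t_i^2=0\quad\text{for each appended }\tau_i,\qquad\tau_{i+1}D_i(t_i)-N_i(t_i)=0\quad(1\le i\le m).$$

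The gradients of the first group are independent in the $\tau$-variables. Along the curve, the gradients of the second group agree, modulo those of the first, with the gradients of the $P_i$ above. Hence (i) holds.

The enlargement at most doubles $\|\gamma\|$ and $\|\gamma'\|$ on $J$, and it does not reduce the length. So (ii) holds as well, and Lemma 3.3 applies. Finally, $2^m\ge2^{(n-3)/2}$. □

These examples have the unique solution $\mathbf 1$, so they satisfy the assumptions of [7, Proposition 3.4]. If $x^*=\mathbf 1$ and $\|x^0-\mathbf 1\|\le1/2$, then (6) holds with $K=1$. Thus Propositions 3.2 and 3.5 give (4).

**Remark 3.6** Proposition 3.2 fails if $f$ is only assumed to be differentiable and homogeneous. Take $n=3$, and replace the form $p_0$ of Lemma 3.3 by $p_0^{2/\kappa}$. This function is homogeneous with exponent $2$ and has a Lipschitz gradient. The replacement only reparametrizes the trajectory of (11), and the proofs of Lemma 3.1 and of Step 3 still apply. Letting $\kappa\to\infty$ shows that, under (H2), the length is unbounded over the class of [7], even with dimension $3$, exponent $2$ and a unique solution.

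**Remark 3.7** Both propositions also hold for the classical proximal algorithm, with $d(x,y)=\frac12\|x-y\|^2$ and absolute constants. In the proofs, replace $X$ by the identity and use

$$V(x^{k-1})-V(x^k)=\kappa\lambda_kf(x^k)+\tfrac12\|x^k-x^{k-1}\|^2.$$

The bounds (4) then hold for the Euclidean gradient flow of nonnegative forms too. Step 2 of Lemma 3.3 gives the lower bound. The upper bound passes to the flow by the approximation in Step 3 and lower semicontinuity of length.

## 4 Conclusions

For polynomials in $n\ge3$ variables that are homogeneous with respect to a positive solution, the boundedness proved by Chen and Pan improves to a length bound independent of the coefficients and of the proximal parameters. Under (H2), its order $\kappa^{n-2}$ in fixed dimension cannot be lowered. Under the same condition, exponential growth with the dimension is unavoidable from degree four onward.

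Two cases are not settled here. The upper bound does not cover a center of homogeneity on the boundary of the orthant. The lower bound does not cover a fixed geometric schedule, such as the rule $\mu_{k+1}=0.1\mu_k$ used in the experiments of [7]. Large global steps may cut across the folds of our examples, and we do not know whether such schedules have a smaller worst-case order.

## References

[1] M. Ahookhosh, J. M. M. de Brito, A. Kabgani, F. Lara and J. Yuan, *Quasar-convex optimization: fundamental properties and high-order proximal-point methods*, arXiv:2604.26735, 2026.

[2] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM Journal on Applied Algebra and Geometry, vol. 2 (2018), pp. 140-178.

[3] H. Attouch and J. Bolte, *On the convergence of the proximal algorithm for nonsmooth functions involving analytic features*, Mathematical Programming, vol. 116 (2009), pp. 5-16.

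[4] J. Bolte, A. Daniilidis, O. Ley and L. Mazet, *Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity*, Transactions of the American Mathematical Society, vol. 362 (2010), pp. 3319-3363.

[5] J. M. M. Brito, F. Lara and J. Yuan, *Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm*, arXiv:2611.23997, 2026.

[6] H. Chen, J. Fan and A. M.-C. So, *A unified framework for iterate convergence of Bregman proximal methods*, arXiv:2608.05536, 2026.

[7] J.-S. Chen and S. Pan, *A proximal-like algorithm for a class of nonconvex programming*, Pacific Journal of Optimization, vol. 4 (2008), pp. 319-333.

[8] D. D'Acunto and K. Kurdyka, *Bounding the length of gradient trajectories*, Annales Polonici Mathematici, vol. 127 (2021), pp. 13-50.

[9] P. P. B. Eggermont, *Multiplicative iterative algorithms for convex programming*, Linear Algebra and its Applications, vol. 130 (1990), pp. 25-42.

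[10] C. Gupta, S. Balakrishnan and A. Ramdas, *Path length bounds for gradient descent and flow*, Journal of Machine Learning Research, vol. 22, no. 68 (2021), pp. 1-63.

[11] M. Gürbüzbalaban and M. L. Overton, *On Nesterov's nonsmooth Chebyshev–Rosenbrock functions*, Nonlinear Analysis, vol. 75 (2012), pp. 1282-1289.

[12] J. Milnor, *On the Betti numbers of real varieties*, Proceedings of the American Mathematical Society, vol. 15 (1964), pp. 275-280.

[13] L. A. Santaló, *Integral Geometry and Geometric Probability*, Addison-Wesley, 1976.

[14] M. Teboulle, *Entropic proximal mappings with applications to nonlinear programming*, Mathematics of Operations Research, vol. 17 (1992), pp. 670-690.

[15] O. Viro, *Dequantization of real algebraic geometry on logarithmic paper*, European Congress of Mathematics (Barcelona, 2000), vol. I, Birkhäuser, 2001, pp. 135-146.
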